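# Minimax Regret for Logistic Regression with Mixed Categorical and Continuous Feature Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal minimax regret of logistic regression in dimension $d$ grows as $\frac d2\log T$ for categorical features. For features uniform on a ball and unbounded weights, it grows almost twice as fast. Most data are of neither kind. We determine the regret for every finite mixture of light-tailed, anti-concentrated feature distributions on subspaces $E_1,\dots,E_N$. This class includes categorical variables, continuous covariates, and interactions between the two. For weights of norm at most $B$, uniformly in $1\le B\le\infty$, the regret is almost surely

$$\frac d2\log T+\Big(\lambda-\frac d2\Big)\log\min\{B,T\}+O(\log\log T),$$

where

$$\lambda=\max_{w\in\mathbb R^d}\Big[\dim\sum_j(E_j\cap w^\perp)-\frac12\dim\sum_{j:\,E_j\perp w}E_j\Big].$$

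A single continuous covariate can raise $\lambda$ from $d/2$ to $d-1$. The coefficient $\lambda$ can also encode the independence number of a graph. Building on this, we prove that in growing dimension it is NP-hard to approximate the regret within some constant factor, even for features with values in $\{0,1\}$.

## 1. Introduction

In online logistic regression, a learner assigns probabilities to $T$ labels, one after another, using a feature vector for each. Its *regret* is its logarithmic loss minus that of the best weight vector in hindsight. When the features are given in advance, the smallest regret that can be guaranteed for all label sequences is the *maximal minimax regret*. By a theorem of Shtarkov (1987), it is the logarithm of the sum of the maximized likelihoods. The same number is the complexity penalty in minimum description length model selection.

Jacquet et al. (2021) evaluated this sum for categorical features. For fixed $d$ and $N=o(\sqrt T)$ distinct feature vectors, they obtained $\frac d2\log(T/2\pi)+C_d+o(1)$. The feature values affect only the constant $C_d$. They left open the other ranges of $d$, $N$ and $T$.

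In this paper we describe how the features enter the *leading* term outside that range. Theorem 1 replaces each of the $N$ feature vectors by a distribution on a subspace, and finds the regret for every bound on the weights. The answer depends on the subspaces alone. Corollary 2 shows that one continuous covariate doubles the cost of every categorical parameter. Theorem 3 returns to purely categorical features and lets $d$ grow. It shows that, unless P = NP, no formula computable in polynomial time gives the leading term for all designs.

We now discuss earlier work, beginning with information theory. Rissanen (1996) proved the $\frac d2\log T$ law for regular models with compact parameter sets. Szpankowski (1998) and Xie and Barron (2000) treated memoryless sources, whose Shtarkov sum is computable in linear time (Kontkanen and Myllymäki, 2007). Dowty (2014) showed that the Fisher volume of a logistic model is finite but discontinuous at degenerate designs, an early sign that linear dependencies among features matter.

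In machine learning, bounded weights were studied by Kakade and Ng (2005), Foster et al. (2018), Shamir (2020) and Jacquet et al. (2022). For unbounded weights, Qian et al. (2024) proved an $O(d\log T)$ bound for all designs, which Chardon et al. (2026) sharpened to $d\log(eT/d)$. Drmota et al. (2025, 2026a) found a transition from $\frac d2\log T$ to roughly $d\log T$ as the weight bound $B$ grows. The closest result to ours is that of Drmota et al. (2026b). For features uniform on a ball, $d\ge2$, and $B=O(T/\log^{4.5}T)$, they show that the expected regret is

$$\frac d2\log T+\frac{d-2}2\log B+O(\log\log T).$$

They also cover other link functions. For the logistic link, their formula is the case $N=1$ of ours. We know of no earlier formula for mixed features, and of no earlier inapproximability result for the logistic Shtarkov sum.

## 2. Problem Formulation and Notation

Let $p(u)=(1+e^{-u})^{-1}$. For features $x_t\in\mathbb R^d$, labels $y_t\in\{-1,1\}$ and weights $w\in\mathbb R^d$, put

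$$P(y^T|x^T,w)=\prod_{t=1}^Tp(y_t\langle x_t,w\rangle).$$

We call $\langle x_t,w\rangle$ the *logit* of round $t$. The *Shtarkov sum* over $\Omega\subset\mathbb R^d$ is

$$S(\Omega)=\sum_{y^T}\sup_{w\in\Omega}P(y^T|x^T,w).$$

With $|\cdot|$ denoting the Euclidean norm, the maximal minimax regret is

$$r_T^*(x^T,B)=\min_Q\max_{y^T}\log\frac{\sup_{|w|\le B}P(y^T|x^T,w)}{Q(y^T)}=\log S(\{|w|\le B\}).\tag{1}$$

We write $r_T^*(x^T)$ when $B=\infty$. The *average minimax redundancy* is

$$\bar R_T(x^T,B)=\min_Q\sup_{|w|\le B}\mathbf E_w\log\frac{P(Y^T|x^T,w)}{Q(Y^T)},$$

and it is at most $r_T^*(x^T,B)$.

We use three properties of $S$. The first two are immediate.

- **(S1)** $S(\Omega\cup\Omega')\le S(\Omega)+S(\Omega')$.
- **(S2)** If the rounds are divided into groups, then $S(\Omega)$ is at most the product of the Shtarkov sums of the groups over $\Omega$.
- **(S3)** Any $n$ rounds have Shtarkov sum at most $\sum_{i\le d}\binom ni\le(n+1)^d$ (Chardon et al., 2026, Lemma 2.2).

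**Mixed features.** The features are drawn independently from

$$\mu=\alpha_1\mu_1+\dots+\alpha_N\mu_N,\qquad\alpha_j>0.$$

Here $\mu_j$ is a probability distribution on a nonzero linear subspace $E_j$, and $E_1+\dots+E_N=\mathbb R^d$. A round has *type* $j$ if its feature is drawn from $\mu_j$. We assume that for some $c,C>0$,

$$\int e^{c|x|}\,d\mu<\infty,\qquad\mu_j\{x:|\langle v,x\rangle|\le s\}\le\frac{Cs}{|v|}\quad\text{for all }v\in E_j\setminus\{0\},\ s>0.\tag{2}$$

A point mass at a nonzero vector satisfies (2), so categorical features are included, with every $E_j$ a line. The uniform distribution on a sphere also satisfies it.

So does any distribution on an affine subspace whose density is at most $Ce^{-c|x|}$, with $E_j$ the linear span of that subspace. To see this, let $|v|=1$ and write $\langle v,x\rangle=b+\langle\sigma,z\rangle$ in coordinates $z$ on the subspace. Then $|b|+|\sigma|$ is bounded below. The case $\sigma=0$ is trivial. Otherwise the density of $\langle v,x\rangle$ at $u$ is at most $C'|\sigma|^{-1}e^{-c'|u-b|/|\sigma|}$, which is uniformly bounded near $u=0$.

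## 3. Main Results

For $w\in\mathbb R^d$, define the subspaces

$$W(w)=\sum_{j:\,E_j\perp w}E_j,\qquad U(w)=\sum_{j=1}^N(E_j\cap w^\perp).$$

Note that $W(w)\subset U(w)$.

To motivate these definitions, let the weights be very large in the direction $w$. Types with $E_j\perp w$ can still have noisy labels. They determine $\dim W(w)$ parameters to accuracy $T^{-1/2}$. The other types have nearly deterministic labels, which locate the decision boundaries $E_j\cap w^\perp$ to accuracy $T^{-1}$. These boundaries have $\dim U(w)-\dim W(w)$ degrees of freedom. This suggests the coefficient

$$\lambda=\max_{w\in\mathbb R^d}\Big[\dim U(w)-\frac12\dim W(w)\Big].\tag{3}$$

The weights can, however, have a different order of magnitude on each $E_j$. The main work in Section 4 is to show that this gains nothing.

**Theorem 1** *Assume (2). There is a constant $C_\mu$ such that, almost surely, for all sufficiently large $T$ and all $1\le B\le\infty$,*

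$$\Big|\,r_T^*(x^T,B)-\frac d2\log T-\Big(\lambda-\frac d2\Big)\log\min\{B,T\}\Big|\le C_\mu\log\log T.\tag{4}$$

*The same holds for $\bar R_T(x^T,B)$. In particular, $r_T^*(x^T)=\lambda\log T+O(\log\log T)$.*

The choice $w=0$ in (3) gives $d/2$, and any other choice gives at most $d-1$. For categorical features $U(w)=W(w)$, so $\lambda=d/2$. For $N=1$ and $d\ge2$ we get $\lambda=d-1$. We do not determine the $\log\log T$ term or the constant term. For purely categorical features, the expansion of Jacquet et al. (2021) therefore remains more precise.

**A combinatorial form.** Let $W$ be a sum of some of the $E_j$, and let $w\in W^\perp$ be generic. The theorem of Lovász (1977) on Dilworth truncation says that $\dim U(w)-\dim W$ equals the minimum below. Hence

$$\lambda=\max_W\Big[\frac12\dim W+\min_\Pi\sum_{J\in\Pi}\Big(\dim\Big(W+\sum_{j\in J}E_j\Big)-\dim W-1\Big)\Big],$$

where $\Pi$ runs over the partitions of $\{j:E_j\not\subset W\}$. Thus $\lambda$ depends only on the dimensions of sums of the $E_j$. Our proofs do not use this form.

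**Special case: one continuous covariate.**

**Corollary 2** *Let $d\ge2$ and $x=(a,z)$, where $a$ takes finitely many values spanning $\mathbb R^{d-1}$. Suppose that, given $a$, the scalar $z$ has density at most $Ce^{-c|z|}$. Then, almost surely,*

$$r_T^*(x^T)=(d-1)\log T+O(\log\log T).$$

Indeed, $w=(0,\dots,0,1)$ gives $U(w)=\mathbb R^{d-1}$ and $W(w)=0$. Without $z$, the leading term would be half as large.

For example, take $m$ categories with separate intercepts. A common slope gives $d=m+1$ and $\lambda=m$. Separate slopes give $d=2m$ and again $\lambda=m$, since (3) is additive over direct sums. So sharing the slope saves nothing at leading order. If the slope is common, but $z$ is recorded in only $j\ge1$ categories and is zero elsewhere, then $\lambda=(m+j)/2$. Every multiple of $1/2$ between $d/2$ and $d-1$ therefore occurs.

**Independent sets.** Let $G$ be a graph with edge set $\mathcal E$ and independence number $\iota(G)$. Take a coordinate vector $\mathbf e_v$ for each vertex and $\mathbf e_e$ for each edge. Each vertex contributes the point mass at $\mathbf e_v$. Each edge $e=uv$ contributes the law of $\mathbf e_e+z(\mathbf e_u+\mathbf e_v)$, with $z$ uniform on $[0,1]$. We claim that

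$$\lambda=|\mathcal E|+\frac12\iota(G).\tag{5}$$

Given $w$, let $Z=\{v:w_v=0\}$, and let $e(Z)$ count the edges inside $Z$. Write the objective in (3) as $\frac12\dim W+(\dim U-\dim W)$. The vertices contribute $|Z|/2$. An edge adds at most $1$, and at most $1/2$ if it lies inside $Z$. Deleting one endpoint of each edge inside $Z$ shows that

$$|Z|-e(Z)\le\iota(G).\tag{6}$$

This proves the upper bound in (5). Equality holds when $w$ is the indicator of the vertices outside a maximum independent set.

### 3.1. Extension to growing dimension

By (5), computing $\lambda$ is NP-hard. The same mechanism operates for categorical features in high dimension, where many binary coordinates can imitate a continuous one.

**Theorem 3** *There is an absolute constant $\varepsilon>0$ such that, given $x_1,\dots,x_T\in\{0,1\}^d$, it is NP-hard to approximate $r_T^*(x^T)$ within a factor $1+\varepsilon$. For every fixed $a\ge1$, this remains true for designs with $T\ge N^a$, where $N$ is the number of distinct feature vectors.*

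Thus the obstruction is already present when $N=o(\sqrt T)$. The theorem leaves room for formulas that involve a $d$-dimensional integral, but such formulas cannot be evaluated efficiently in general.

## 4. Analysis

We prove the upper bound of Theorem 1, then its lower bound, and finally Theorem 3. In the first two parts, $T$ is large and $c,C$ denote positive constants that depend only on the mixture. We write $F\lessapprox G$ for $F\le(\log T)^CG$.

Let $\pi_j$ be the orthogonal projection onto $E_j$, and fix an orthonormal basis $f_{j1},f_{j2},\dots$ of $E_j$. Let $A(w)$ be the matrix that has, for each $j$, the rows

$$f_{ja}\quad(\text{first kind}),\qquad\langle f_{ja},w\rangle f_{jb}-\langle f_{jb},w\rangle f_{ja},\ \ a<b\quad(\text{second kind}).$$

The rows of the second kind are linear in $w$ and lie in $E_j\cap w^\perp$. They span this space if $\pi_jw\ne0$.

### 4.1. Proof of the Upper Bound in Theorem 1

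Put $L=(\log T)^2$. Almost surely, for all large $T$, all $j$, all $v\in E_j\setminus\{0\}$ and all $s>0$,

$$\max_{t\le T}|x_t|\le L,\qquad\#\{t\le T\text{ of type }j:|\langle v,x_t\rangle|\le s\}\le L\Big(1+\frac{Ts}{|v|}\Big).\tag{7}$$

The first bound follows from (2) and the Borel–Cantelli lemma. The second also uses the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a fixed VC class, it implies that with probability at least $1-T^{-2}$, every member $H$ contains at most $2T\Pr(H)+C\log T$ sample points.

We represent the weights seen by type $j$ as a point of a hemisphere:

$$\nu_j(w)=\sqrt{1+|\pi_jw|^2},\qquad\theta_j(w)=\frac{(1,\pi_jw)}{\nu_j(w)}.$$

Let $\delta(s)=L^{-3}(T\min\{s,T\})^{-1/2}$. The *cell* centered at $w$ is

$$\mathcal D(w)=\{w':|\theta_j(w')-\theta_j(w)|\le\delta(\nu_j(w))\text{ for all }j\}.$$

By (S1), the upper bound follows from the next two lemmas. The first is proved in Appendix A.

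**Lemma 4** *If (7) holds, then $S(\mathcal D(w))\lessapprox1$ uniformly in $w$.*

**Lemma 5** *The set $\{|w|\le B\}$ can be covered by $\lessapprox T^{d/2}\min\{B,T\}^{\lambda-d/2}$ cells.*

**Proof.** *Step 1: reduction to polynomial weights.* Given $w$, relabel the types so that the numbers $\nu_j=\nu_j(w)$ are nondecreasing. Put $W_j=E_1+\dots+E_j$ and $W_0=0$. Write $w=\sum_iw^{(i)}$ with $w^{(i)}\in W_i\cap W_{i-1}^\perp$. The projection of $w$ onto $W_i$ has norm at most $C\max_{j\le i}|\pi_jw|$, so $|w^{(i)}|\le C\nu_i$.

Set $\nu_0=\nu_0'=1$, and define

$$\frac{\nu_i'}{\nu_{i-1}'}=\min\Big\{\frac{\nu_i}{\nu_{i-1}},T^3\Big\},\qquad w'=\sum_i\frac{\nu_i'}{\nu_i}w^{(i)}.$$

Then $|w'|\le T^{3N+1}$. For fixed $j$, the vectors $\xi_0=(1,0)$ and $\xi_i=(0,\pi_jw^{(i)}/\nu_i)$ are bounded, and

$$\theta_j(w)=\sum_{i=0}^j\frac{\nu_i}{\nu_j}\xi_i,\qquad\frac{(1,\pi_jw')}{\nu_j'}=\sum_{i=0}^j\frac{\nu_i'}{\nu_j'}\xi_i.$$

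Corresponding coefficients are either equal or both at most $T^{-3}$. Hence $|\theta_j(w')-\theta_j(w)|=O(T^{-3})$. It therefore suffices to cover the ball of radius $B'=\min\{B,T^{3N+1}\}$ by *half-cells*, defined with $\delta/2$ in place of $\delta$.

*Step 2: a volume bound.* This ball is covered by $\lessapprox1$ shells

$$\Sigma=\{w:s_j\le\nu_j(w)<2s_j\text{ for all }j\},$$

where the $s_j\in[1,2B']$ are powers of two. Fix a shell, relabel so that $s_1\le\dots\le s_N$, and define $W_j$ as before. Put

$$n_j=\dim W_j-\dim W_{j-1},\qquad\bar s_j=\min\{s_j,T\}.$$

Choose a maximal set $\mathcal N\subset\Sigma$ in which any two points differ by more than $\delta(s_j)/4$ in some $\theta_j$. The half-cells centered at its points cover $\Sigma$.

Obtain $\tilde A(w)$ from $A(w)$ by multiplying the rows of type $j$ by

$$\frac{\sqrt{T/\bar s_j}}{s_j}\quad(\text{first kind}),\qquad\frac{\sqrt{T\bar s_j}}{s_j^2}\quad(\text{second kind}).$$

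The first factor is at least the second, and at least $1/s_j$. Suppose that $w\in\Sigma$ and $|\tilde A(w)h|\le\epsilon:=L^{-3}/24$. Then

$$|\pi_jh|\le\epsilon s_j,\qquad|(1,\pi_jw)\wedge(0,\pi_jh)|\le\frac{\epsilon s_j^2}{\sqrt{T\bar s_j}}.$$

So the angle between $\theta_j(w)$ and $\theta_j(w+h)$ is acute, with sine at most $2\epsilon/\sqrt{T\bar s_j}$. This gives $|\theta_j(w+h)-\theta_j(w)|\le\delta(s_j)/8$.

The ellipsoids $\{w+h:|\tilde A(w)h|\le\epsilon\}$, for $w\in\mathcal N$, are therefore disjoint. They lie in the set where $|\pi_jw|\le3s_j$ for all $j$. Use orthonormal coordinates adapted to $W_1\subset\dots\subset W_N$. The $n_j$ coordinates of level $j$ are $O(s_j)$ on this set. Comparing volumes and using the Cauchy–Binet formula, we get

$$|\mathcal N|\lessapprox\prod_js_j^{n_j}\cdot\sup_{w\in\Sigma}\max|\text{$d\times d$ minor of }\tilde A(w)|.\tag{8}$$

*Step 3: the exponents.* Each minor of $A(w)$ belongs to a fixed finite family of polynomials. We bound it monomial by monomial, in the spirit of the Newton polyhedron method.

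Fix a minor and a monomial with nonzero coefficient in it. Let $e_j$ be the degree of this monomial in the coordinates of level $j$. Let $a_j$ and $b_j$ count the rows of type $j$ in the minor that are of the first and second kind. The contribution to (8) is at most a constant times

$$T^{d/2}\prod_j\bar s_j^{\,n_j+e_j-\frac32(a_j+b_j)}\ \prod_j(s_j/\bar s_j)^{\,n_j+e_j-a_j-2b_j}.\tag{9}$$

Fix $0\le i<N$, and let $n,e,a,b$ be the sums of $n_j,e_j,a_j,b_j$ over $j>i$. We claim that

$$n+e-a-2b\le0,\qquad n+e-\tfrac32(a+b)\le\lambda-\tfrac d2.\tag{10}$$

Both $\bar s_j$ and $s_j/\bar s_j$ are nondecreasing in $j$ and at least $1$. Given (10), summation by parts in the logarithm of (9) bounds (9) by $T^{d/2}\bar s_N^{\lambda-d/2}$. Since $\bar s_N\le2\min\{B,T\}$, this proves the lemma.

To prove (10), let $v$ be the component of $w$ in $W_i^\perp$, a space of dimension $n$. Rows of type $j\le i$ do not depend on $v$, and they vanish in the $n$ columns belonging to $W_i^\perp$. As the minor is nonzero, $a+b\ge n$. Also $e\le b$. These two facts give the first inequality.

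Let $\rho$ be the maximum, over $v\in W_i^\perp$, of the rank of the second-kind rows of $A(v)$ projected onto $W_i^\perp$. A generic $v$ attains this maximum and has $W(v)=W_i$. Consequently

$$\rho\le\dim U(v)-\dim W_i\le\lambda-\frac{d-n}2.$$

Expand the minor along the $n$ columns of $W_i^\perp$. Each nonzero $n\times n$ block uses only rows of type $j>i$. The part of this block that is linear in $v$ has rank at most $\rho$, so its determinant has degree at most $\rho$ in $v$. The complementary determinant has degree at most $a+b-n$. Thus $e\le\rho+a+b-n$, and

$$n+e-\tfrac32(a+b)\le\rho-\frac{a+b}2\le\rho-\frac n2\le\lambda-\frac d2.\qquad\blacksquare$$

### 4.2. Finishing the Proof of Theorem 1

We construct many distinguishable weight vectors, as in the redundancy–capacity argument of Shamir (2020). Assumption (2) gives no lower bound on any density, and the boundary defined by a maximizer of (3) may miss the supports. We first find a better maximizer.

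**Lemma 6** *There are a sum $W$ of some of the $E_j$, types $j_1,\dots,j_\rho$ (possibly repeated), points $z_i\in\operatorname{supp}\mu_{j_i}$, and a vector $w^*$ such that:*

1. *the $z_i$ are linearly independent modulo $W$, and $\lambda=\rho+\frac12\dim W$;*
2. *$W+E_{j_1}+\dots+E_{j_\rho}=\mathbb R^d$;*
3. *$w^*$ is orthogonal to $W$ and to every $z_i$, but $\pi_{j_i}w^*\ne0$ for every $i$.*

**Proof.** Let $w$ attain (3), and put $W=W(w)$. On the open subset of $W^\perp$ where $W(\cdot)=W$, the space $U(\cdot)$ is spanned by $W$ and the rows of the second kind. Its dimension is therefore lower semicontinuous there. After a small perturbation we may thus assume that $w$ is generic in the following sense: if $V$ and $V'$ are sums of some of the $E_j$ and $w\perp V\cap V'$, then $V\cap V'\subset W$.

Choose a basis $z_1^0,\dots,z_\rho^0$ of $U(w)$ modulo $W$, with $z_i^0\in E_{j_i}\cap w^\perp$. Put $V=W+\sum_iE_{j_i}$.

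Suppose that $V\ne\mathbb R^d$, and pick $z\notin V$ in some $E_j$. Choose $w'$ that agrees with $w$ as a functional on $V$ and satisfies $\langle w',z\rangle=0$. Then $W'=W(w')$ contains $W$, and genericity gives $W'\cap V=W$. So the vectors $z_i^0\in U(w')$ remain independent modulo $W'$.

If $W'\ne W$, the objective at $w'$ is at least $\rho+\frac12\dim W'>\lambda$. If $W'=W$, the additional vector $z\in U(w')$ makes it at least $\lambda+1$. Both are impossible, which proves (2) of the lemma.

For each $i$, choose $g_i\in E_{j_i}$ with $\langle w,g_i\rangle\ne0$. Computed modulo $W$, the multilinear map

$$(z_1,\dots,z_\rho)\mapsto z_1\wedge\dots\wedge z_\rho\wedge g_i$$

is nonzero at $(z_1^0,\dots,z_\rho^0)$. Each $\mu_j$ vanishes on proper subspaces of $E_j$. By Fubini's theorem, these maps are all nonzero almost everywhere for $\mu_{j_1}\otimes\dots\otimes\mu_{j_\rho}$. Choose such $z_i$ in the supports, and take $w^*$ generic in the orthogonal complement of $W+\operatorname{span}(z_1,\dots,z_\rho)$. ∎

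**A box of weights.** Decompose $\mathbb R^d=W\oplus X\oplus Y$ orthogonally, with $W\oplus X=W+\operatorname{span}(z_1,\dots,z_\rho)$. Then $\dim X=\rho$ and $w^*\in Y$. Put $n=d-\dim W$, and scale $w^*$ so that $|w^*|\le1/2$. For $M\ge1$, consider

$$\mathcal B=\{Mw^*+h_W+h_X+h_Y:\ |h_W|\le\epsilon,\ |h_X|\le\kappa M,\ |h_Y|\le\kappa M\}.$$

Here $\kappa$ is a small constant, and $\epsilon$ is now a constant much smaller than $\kappa$. Every $w\in\mathcal B$ has $|w|\le M$ and $|\pi_{j_i}w|\ge cM$. By (2), the functions

$$F_i(w)=M\mu_{j_i}\{x:|x-z_i|\le\epsilon,\ |\langle w,x\rangle|\le1\}$$

are at most $C$ on $\mathcal B$.

Fix points $x_i$ with $|x_i-z_i|\le\epsilon$, and fix $h_W$ and $h_Y$. The map $h_X\mapsto(\langle h_X,x_i\rangle)_{i\le\rho}$ and its inverse have bounded norm. Moreover,

$$|\langle Mw^*+h_W+h_Y,x_i\rangle|\le C\epsilon M.$$

Hence the equations $\langle w,x_i\rangle=0$, $i\le\rho$, have a solution with $|h_X|\le\kappa M/2$. On a ball of constant radius around it, all $|\langle w,x_i\rangle|\le1$. These inequalities thus hold on a fraction at least $cM^{-\rho}$ of $\mathcal B$.

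Integrating over the $x_i$ shows that $\prod_iF_i$ has average at least $c$ on $\mathcal B$. Since the $F_i$ are bounded, there is a constant $c_1>0$ for which

$$\mathcal G=\{w\in\mathcal B:F_i(w)\ge c_1\text{ for all }i\}$$

has volume at least $cM^n$.

**Separation.** For $w\in\mathcal G$ and $h\in\mathbb R^d$, put

$$D(w,h)=\int\mathbf 1\{|\langle w,x\rangle|\le1\}\min\{1,\langle h,x\rangle^2\}\,d\mu(x).$$

We have three bounds.

(a) $D(w,h)\ge c\min\{1,|h_W|^2\}$. If $h_W\neq0$, some $E_j\subset W$ has $|\pi_jh|\ge c|h_W|$. As $|\pi_jw|\le\epsilon$, the slab $|\langle w,x\rangle|\le1$ has $\mu_j$-mass at least $3/4$. By (2), the set $|\langle h,x\rangle|\le c|h_W|$ has $\mu_j$-mass at most $1/4$ for small $c$.

(b) If $h_W=0$, then $D(w,h)\ge cM^{-1}\min\{1,|h|^2/M^2\}$. By part 2 of Lemma 6, some $i$ has $|\pi_{j_i}h|\ge c|h|$. The slab has $\mu_{j_i}$-mass at least $c_1/M$. By (2), the set $|\langle h,x\rangle|\le c|h|/M$ has mass at most $c_1/(2M)$ for small $c$.

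(c) If $h\in X$, then $D(w,h)\ge cM^{-1}\min\{1,|h|^2\}$. Indeed, for some $i$ we have $|\langle h,x\rangle|\ge c|h|$ whenever $|x-z_i|\le\epsilon$, and $F_i(w)\ge c_1$.

Let $\eta=(\log T)/\sqrt T$, and let $M\in[1,\eta^{-2}]$ be a power of two. Take a rectangular lattice with spacing $\eta$ in $W$, $\eta M^{1/2}$ in $X$, and $\eta M^{3/2}$ in $Y$. By averaging, some translate meets $\mathcal G$ in a set $\mathcal N_M$ with

$$|\mathcal N_M|\ge\frac{cM^n}{\eta^dM^{\rho/2+3(n-\rho)/2}}=c\,\eta^{-d}M^{\lambda-d/2}.\tag{11}$$

Also $|\mathcal N_M|\le T^C$. By (a)–(c), distinct $w,w'\in\mathcal N_M$ satisfy $D(w,w'-w)\ge c\eta^2$.

**Conclusion.** For $|u|\le1$ and any $u'$,

$$\sum_{y=\pm1}\sqrt{p(yu)p(yu')}\le1-c\min\{1,(u-u')^2\}.$$

Therefore, for distinct $w,w'\in\mathcal N_M$,

$$\mathbf E_{x^T}\sum_{y^T}\sqrt{P(y^T|x^T,w)P(y^T|x^T,w')}\le e^{-c(\log T)^2}.$$

Sum the quantities under the expectation over all pairs and all $M$. By Markov's inequality and the Borel–Cantelli lemma, this sum is almost surely at most $1/T$ for all large $T$.

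The sum bounds the error probability of maximum likelihood decoding within each $\mathcal N_M$. Minimax redundancy is at least the mutual information under the uniform prior on $\mathcal N_M$. So Fano's inequality gives

$$\bar R_T(x^T,B)\ge(1-1/T)\log|\mathcal N_M|-\log2\qquad\text{whenever }M\le B.$$

Take the largest admissible $M\le\min\{B,\eta^{-2}\}$ and apply (11). Since $\bar R_T\le r_T^*$, Theorem 1 follows. ∎

### 4.3. Proof of Theorem 3

Constants in this part are absolute. We use the following fact. For some $\gamma>0$, it is NP-hard to estimate the independence number of a 3-regular graph on $n$ vertices to within $\gamma n$ (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006).

Let $G$ be such a graph, with edge set $\mathcal E$. Let $k\ge2$ and $m=2^{k^2}$. Take coordinates $(v,i)$ for vertices $v$ and $1\le i\le k$, and coordinates $(e,j)$ for edges $e$ and $1\le j\le k^2$. The design has two kinds of rounds.

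- Each vector $\mathbf e_{v,i}$ occurs $m$ times.
- For each edge $e=uv$, each $j$, and each $z\in\{0,1\}^k$, the vector $\mathbf e_{e,j}+\sum_iz_i(\mathbf e_{u,i}+\mathbf e_{v,i})$ occurs once.

We prove the following analogue of (5):

$$r_T^*(x^T)=k^3\log2\,\Big(|\mathcal E|+\frac12\iota(G)\Big)+O(nk^2\log k).\tag{12}$$

The rounds of the edge $e=uv$ have logits

$$\phi_j+\langle s,z\rangle,\qquad\phi_j=w_{e,j},\quad s_i=w_{u,i}+w_{v,i}.\tag{13}$$

By Stirling's formula, the Bernoulli Shtarkov sum for $m$ rounds is $\Theta(\sqrt m)$. This remains true without the two constant sequences.

**Lower bound.** Let $Z$ be a maximum independent set. For $v\in Z$, allow any nonconstant labels on the copies of $\mathbf e_{v,i}$, and let $w_{v,i}$ maximize their likelihood. For $v\notin Z$, let these labels be $+1$, and put $w_{v,i}=K2^i$ with $K\to\infty$.

Every edge has an endpoint outside $Z$. Its $2^k$ values $\langle s,z\rangle$ are therefore ordered like binary numbers, with gaps tending to infinity. For each $(e,j)$, a suitable $\phi_j$ gives any one of $2^k$ threshold patterns a probability tending to one. Hence

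$$S(\mathbb R^d)\ge(c\sqrt m)^{k\iota(G)}\,2^{k^3|\mathcal E|}.$$

**Upper bound.** The next lemma is proved in Appendix B.

**Lemma 7** *Let $J\subset\{1,\dots,k\}$. Consider the $k^22^k$ rounds (13), with parameters restricted only by $|s_i|\le2k^2$ for $i\in J$. Their Shtarkov sum is at most $2^{k^2(k-|J|/2)}e^{O(k^2\log k)}$.*

Divide $\mathbb R^d$ into $2^{nk}$ parts according to the sets

$$Z_i=\{v:|w_{v,i}|\le\log m\},\qquad1\le i\le k.$$

Apply (S2) on each part. The copies of $\mathbf e_{v,i}$ contribute $O(\sqrt m)$ if $v\in Z_i$. Otherwise, treating the two signs of $w_{v,i}$ separately, they contribute at most $2(1+1/m)^m=O(1)$. For the edge $uv$, apply Lemma 7 with $J=\{i:u,v\in Z_i\}$. The logarithm of the product is at most

$$k^2\log2\,\Big(k|\mathcal E|+\frac12\sum_{i=1}^k\big(|Z_i|-e(Z_i)\big)\Big)+O(nk^2\log k).$$

Now (6) and (S1) give (12).

Finally, take $k=\lceil\sqrt{a\log_2n}\,\rceil$. Then $d,N=n^{1+o(1)}$ and $T=n^{1+a+o(1)}$. The design has polynomial size, and $T\ge N^a$ for large $n$. Since $|\mathcal E|+\iota(G)/2\le2n$, a $(1+\varepsilon)$-approximation of (12) determines $\iota(G)$ to within $4\varepsilon n+o(n)$. The choice $\varepsilon=\gamma/5$ proves Theorem 3. ∎

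## Appendix A: The Shtarkov Sum of a Cell

We prove Lemma 4. By (S2), it suffices to consider the rounds of one type $j$. For $w'\in\mathcal D(w)$, write

$$\nu=\nu_j(w),\qquad\theta_j(w)=(\sigma,v),\qquad\theta_j(w')=(\sigma',v').$$

Then $\sigma=1/\nu$, and the logits are $u_t=\langle v,x_t\rangle/\sigma$ and $u_t'=\langle v',x_t\rangle/\sigma'$.

Call a round *frozen* if its logit has a fixed sign and absolute value at least $\log T$ throughout the cell. By (S2), the frozen rounds together contribute at most $(1+1/T)^T\le e$.

*Case $\nu\le T$.* Put $\zeta=\nu\delta(\nu)=L^{-3}\sqrt{\nu/T}$. Then $|\sigma'-\sigma|\le\zeta\sigma$ and $|v'-v|\le\zeta\sigma$, so

$$|u_t'-u_t|\le2\zeta(L+|u_t|).$$

Rounds with $|u_t|>L$ are therefore frozen. There are at most $3L^2T/\nu$ rounds with $|u_t|\le L$. This follows from (7) if $|\pi_jw|\ge1$, and is trivial otherwise. On these rounds, the vector $\Delta=(u_t'-u_t)_t$ satisfies

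$$|\Delta|^2\le\frac{3L^2T}{\nu}(4\zeta L)^2=48L^{-2}\le1.$$

It also lies in a fixed subspace of dimension at most $d$. So it lies in a fixed cube with at most $2^d$ vertices $\xi$, each of norm at most $\sqrt d$.

Let $g_t=y_tp(-y_tu_t)$. By concavity of $\log p$, the likelihood ratio of $w'$ to $w$ on these rounds is at most

$$e^{\langle g,\Delta\rangle}\le\sum_\xi e^{\langle g,\xi\rangle}.$$

Under $w$, the $g_t$ are independent and centered, and each ranges over an interval of length one. Hoeffding's lemma bounds the Shtarkov sum of these rounds by $2^de^{d/8}$.

*Case $\nu>T$.* Now $\sigma'\le2/T$, $|v|\ge1/2$, and $|\langle v'-v,x_t\rangle|\le1/(L^2T)$. Rounds with $|\langle v,x_t\rangle|>L/T$ keep their sign and have $|u_t'|\ge L/4$, so they are frozen. By (7), at most $3L^2$ rounds remain. By (S3), they contribute at most $(3L^2+1)^d$. ∎

## Appendix B: The Shtarkov Sum of an Edge

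We prove Lemma 7. Put $H=2k^2$ and clip every logit to $[-H,H]$. The probability of a label is at most its clipped probability divided by $p(H)$. Since $p(H)^{-k^22^k}\le e$, it suffices to treat the clipped model.

We first bound $s$, by the classical argument for the weights of threshold gates (Muroga et al., 1961). Given $(s,\phi)$, consider all parameters with the same clipped logits and the same $s_i$ for $i\in J$. They form a nonempty polyhedron that contains no line, so we may move to one of its vertices.

At the vertex, $k+k^2$ independent equations hold. Each has the form $\phi_j+\langle s,z\rangle=b$ or $s_i=b$, with $|b|\le H$. Eliminate each $\phi_j$ by subtracting one equation that contains it from the others that do. This leaves a nonsingular $k\times k$ system with coefficients in $\{0,\pm1\}$ and right sides bounded by $2H$. Cramer's rule gives $|s_i|\le2H\,k!$.

Next, round each $s_i$ toward zero to a multiple of $k^{-3}2^{-k}$. This changes the clipped log-likelihood by at most one. It leaves $e^{O(k^2\log k)}$ possible vectors $s$.

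Fix one of them. The model now splits into $k^2$ identical one-parameter models $P_\phi$. Let $n(\phi)$ be the number of $z$ with $|\phi+\langle s,z\rangle|<H$. The score has mean zero and variance at most $n(\phi)$. Hence

$$\sum_y\sup_\phi P_\phi(y)\le1+\int\sum_y|\partial_\phi P_\phi(y)|\,d\phi\le1+\int\sqrt{n(\phi)}\,d\phi.$$

Group the vectors $z$ by their coordinates outside $J$. There are $2^{k-|J|}$ groups of size $2^{|J|}$. Each group contributes to $n(\phi)$ only within an interval of length $(k+2)H$. By subadditivity of the square root,

$$\int\sqrt{n(\phi)}\,d\phi\le(k+2)H\,2^{k-|J|/2}.$$

Multiplying over the $k^2$ models and summing over $s$ proves the lemma. ∎
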